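\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\veps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\title{Exponentially slow convergence to the additive eigenvalue
  at the jam density of a 2D-traffic system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note concerns the real-valued minplus model of two circular roads
  with one priority junction, whose additive eigenvalue was computed by
  Farhi. Let the priority road have a large size $m$, let the other road
  have size $n\geq m$, and put $\Gamma=2^{m/2}m^{-2}\log m$. At the jam
  density, where the eigenvalue falls to zero, we prove that the largest
  possible total number of junction crossings is of exact order $\Gamma$.
  If $m/n$ tends to a limit in $(0,1)$, almost every initial placement of
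  the vehicles attains this order, and the flow decays along an explicit
  function of the logarithm of time. Below the jam density, where the
  positive eigenvalue is unique, the worst ratio of the average flow to
  the eigenvalue is of exact order $\Gamma\,(n-m+2)/n$.
\end{abstract}

%--------------------------
\section{Introduction}
%--------------------------

The subject of this note is the distance between the additive eigenvalue
and the trajectories of the traffic system studied by Farhi
in~\cite{Far09}. A priority road of size $m$ and a non-priority road of
size $n$, both circular, share one junction. Let $d$ be the density of
vehicles and $r=n/(n+m-1)$. For $n\geq m$, Farhi gives an explicit
eigenvalue $\lambda$, which is the only positive one when $0<d<r$ and which
vanishes at the \emph{jam density} $d=r$. Uniqueness is obtained by
rewriting the eigenvalue problem as a dynamic programming equation. If the
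dynamics itself were monotone, as dynamic programming operators are, the
trajectory starting from $0$ would differ from $k\lambda$ at time $k$ by at
most the spread of an eigenvector, which is $O(n)$.

We show that no polynomial estimate of this kind holds, additively or
multiplicatively, and we find the true orders. Let $n\geq m$, with $m$
large, and let
$$\Gamma=2^{m/2}\,\frac{\log m}{m^2}\;.$$
At $d=r$, every trajectory has average flow $\lambda=0$, but the total
number of crossings can be of order $\Gamma$, and not more. Over the range
$0<d<r$, the average flow can exceed $\lambda$ by a factor of order
$\Gamma(n-m+2)/n$, and not more (Theorems~\ref{th-up} and~\ref{th-low}).
The long transient at $d=r$ is the typical behavior when
$m/n\to\mu\in(0,1)$, and we compute its profile (Theorem~\ref{th-typ}).
For example, take $n=2m$ and place $n$ vehicles at random. For
$0<\beta\leq 1$, the flow averaged over the first $2^{\beta m/2}$ steps
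tends in probability to $(1-\beta)/(10-2\beta)$.

The closest works are those of Farhi, Goursat and
Quadrat~\cite{FGQ09,FGQ11}. They prove that the counters are nondecreasing
and that the flow is at most $1/4$. They observe numerically that the flow
differs from $\lambda$, mainly in the recession phase (the last phase
before $d=r$), while staying close to it, and they assign $d=r$ to the
frozen phase. Allamigeon, Capetillo and Gaubert~\cite{ACG24} prove the
existence of stationary regimes for a large class of dynamics with
priorities. Bounds on transients or deviations are known for maxplus linear
systems~\cite{NC14} and for monotone Petri net dynamics~\cite{ABG20,ABG22},
and gridlock times are studied in~\cite{GJG15} for a different two-ring
model, with traffic lights. We know of no earlier superpolynomial lower
bound for the present system. Our picture of the solution, a traveling front
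whose exponential tail is cut off, is inspired by Brunet and
Derrida~\cite{BD97}; none of their results is used.

In standard algebra the dynamics reads, with $x^0=0$:
\begin{align*}
  &x_i^{k+1}=\min\{a_{i-1}+x_{i-1}^k,\ \bar a_i+x_{i+1}^k\},
     \qquad i\neq 1,n,n+1,n+m,\\
  &x_n^{k+1}=\min\{\bar a_n+x_1^k+x_{n+1}^k-x_{n+m}^{k+1},\ a_{n-1}+x_{n-1}^k\},\\
  (DS):\quad
  &x_{n+m}^{k+1}=\min\{\bar a_n+x_1^k+x_{n+1}^k-x_n^k,\ a_{n+m-1}+x_{n+m-1}^k\},\\
  &x_1^{k+1}=\min\{a_n+(x_n^k+x_{n+m}^k)/2,\ \bar a_1+x_2^k\},\\
  &x_{n+1}^{k+1}=\min\{a_{n+m}+(x_n^k+x_{n+m}^k)/2,\ \bar a_{n+1}+x_{n+2}^k\}.
\end{align*}
The \emph{placement} $a\in[0,1]^{n+m}$ gives the initial contents of the
cells. We have $\bar a_i=1-a_i$ for $i\neq n,n+m$, and
$\bar a_n=1-a_n-a_{n+m}\geq0$. The two junction contents $a_n,a_{n+m}$ are
labeled as in the system $(EV)$ of~\cite{Far09}. Put
$$M=\sum_i a_i=(n+m-1)d,\qquad \delta=n-M=(n+m-1)(r-d).$$
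For $n\geq m$ and $0<d\leq r$, the eigenvalue of~\cite{Far09} is
\begin{equation}\label{lam}
  \lambda=\min\Big\{\frac{M}{n+m},\ \frac14,\ \frac{\delta}{n-m+2}\Big\}.
\end{equation}

Throughout, $n\geq m\geq m_0$, where $m_0$ is a large absolute constant.
Logarithms are in base $2$. The letters $c,C$ and the symbol $O$ refer to
positive absolute constants, unless otherwise stated.

%-----------------------------------------------------
\section{Reducing the dynamics $(DS)$}
%-----------------------------------------------------

Write $u(t),v(t),p(t),q(t)$ for $x_n^t,x_{n+m}^t,x_1^t,x_{n+1}^t$, extended
by $0$ to negative times, and put
$$y=(u+v)/2,\qquad J(t)=\bar a_n+p(t-1)+q(t-1).$$
Thus $2y(t)$ counts the crossings up to time $t$, and $y(t)/t$ is the
average flow. As in~\cite{Far09}, $b_n$ and $\bar b_n$ are the sums of the
$a_i$ and of the $\bar a_i$ over $1\leq i<n$, and $b_m,\bar b_m$ are the
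sums over $n<i<n+m$. For $t\geq n-1$ let
$$D_1(t)=b_n+p(t-n+1),\qquad S_1(t)=\bar b_n+u(t-n+1).$$
For $0\leq t<n-1$ let $D_1(t)=a_{n-t}+\dots+a_{n-1}$ and
$S_1(t)=\bar a_1+\dots+\bar a_t$. Define $D_2,S_2$ in the same way on the
priority road, with $m,q,v$ in place of $n,p,u$. The first lemma is a
time-dependent version of the reduction to four variables in~\cite{Far09}.

\begin{lemm}\label{le-four}
  The counters are nondecreasing, and for $t,j\geq0$:
  \begin{equation}\label{speed}
    y(t+j)-y(t)\leq \tfrac12\lceil j/2\rceil\leq (j+1)/4 .
  \end{equation}
  For $t\geq1$:
  \begin{align}
    &p(t-1)\geq a_n+y(t)-1,\qquad q(t-1)\geq a_{n+m}+y(t)-1,\label{lag}\\
    &p(t)=\min\{a_n+y(t-1),S_1(t)\},\quad
     q(t)=\min\{a_{n+m}+y(t-1),S_2(t)\},\label{pq}\\
    &2y(t)=\min\{J(t),\ D_1(t)+D_2(t)\},\label{yy}\\
    &u(t)=\max\{u(t-1),\ 2y(t)-D_2(t)\}.\label{uu}
  \end{align}
\end{lemm}

\begin{proof} There are three steps.
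\begin{itemize}
  \item Monotonicity in time is known~\cite{FGQ09}; here is the argument.
  Clearly $x^1\geq0$. If $x^t\geq x^{t-1}$, then
  $u(t)+v(t)\leq J(t)\leq J(t+1)$ gives $v(t+1)\geq v(t)$, and
  $v(t+1)\leq J(t+1)-u(t)$ gives $u(t+1)\geq u(t)$. The other equations are
  monotone. Next, $2y(t)\leq J(t)\leq1+2y(t-2)$ gives~(\ref{speed}).
  Inserting $q(t-1)\leq a_{n+m}+y(t)$, or $p(t-1)\leq a_n+y(t)$, in
  $2y(t)\leq J(t)$ gives~(\ref{lag}).

  \item Expand $a_{n-1}+x_{n-1}^{t-1}$ by the road equation, always
  continuing with the first argument, until cell $1$ or time $0$ is reached.
  The result is the minimum of $D_1(t)$ and of terms of the form
  $$1+a_{n-1}+\dots+a_{n-j+1}+x_{n-j+1}^{t-j-1}.$$
  Each of these is at least $1+u(t-2)\geq J(t)-v(t)$. Therefore
  $u(t)=\min\{J(t)-v(t),D_1(t)\}$, and likewise
  $v(t)=\min\{J(t)-u(t-1),D_2(t)\}$. Expanding $\bar a_1+x_2^{t-1}$ along
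  second arguments gives $S_1(t)$ and terms which are at least $1+p(t-2)$,
  hence at least $a_n+y(t-1)$ by~(\ref{lag}). The same holds for $q$. This
  proves~(\ref{pq}).

  \item If $v(t)=J(t)-u(t-1)$, then $u(t)=u(t-1)$ and $2y(t)=J(t)$.
  Otherwise $v(t)=D_2(t)$. In both cases (\ref{yy}) and~(\ref{uu})
  hold.\qedhere
\end{itemize}
\end{proof}

We call a time $t$ \emph{rising} if $u(t)>u(t-1)$, and \emph{saturated} if
$y(t)=y(t-2)+1/2$. Put
$$U=u+\bar b_n+1-a_n,\qquad H=U-y=\delta+(a_{n+m}+b_m+y-v).$$
The last parenthesis is the number of vehicles which are on the priority
road, or in the junction and bound for that road. By (\ref{lag})
and~(\ref{pq}), for $t\geq0$:
\begin{equation}\label{basic}
  y(t+n)\leq U(t)=y(t)+H(t),\qquad 0\leq H(t)\leq\delta+m .
\end{equation}
We call a time $t\geq 0$ \emph{light} if $H(t)\leq\delta+m/4+1$.

\begin{lemm}\label{le-two}
  Let $\delta\leq1$.
  \begin{itemize}
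    \item[(a)] $2y(t)=J(t)$ for $t\geq n$.
    \item[(b)] If $t$ is light, then $q(t+m-1)=a_{n+m}+y(t+m-2)$. A time
      $t\geq m$ is light if it is rising or if $t-1$ is light.
    \item[(c)] If $t_*\geq n$ is rising, then all later times are light,
      and for $t\geq t_*+2m$:
      \begin{align}
        (RS):\qquad 2y(t)-y(t-2)&=\min\{y(t-2)+1,\ U(t-n)\},\label{R1}\\
        U(t)&=\max\{U(t-1),\ \delta+2y(t)-y(t-m)\}.\label{R2}
      \end{align}
  \end{itemize}
\end{lemm}

\begin{proof}
By (\ref{speed}) and~(\ref{lag}),
$D_1(t)+D_2(t)-2y(t)\geq M-2-(n+m)/4>0$ for $t\geq n$. This gives (a).
If $t$ is light, then
$$S_2(t+m-1)=\bar b_m+v(t)\geq a_{n+m}+y(t)+3m/4-2\geq a_{n+m}+y(t+m-2).$$
If $t\geq m$ is rising, then $v(t)=D_2(t)$, so that
$H(t)-\delta=a_{n+m}+y(t)-q(t-m+1)\leq1+m/4$. If $t$ is not rising, then
$H(t)\leq H(t-1)$. This gives (b). Substituting (a) and (b) in
(\ref{pq})--(\ref{uu}) gives (c).
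\end{proof}

\begin{lemm}\label{le-tools}~
  \begin{itemize}
  \item[(a)] Let $s\geq n$ be rising, let $(RS)$ hold on $(s-m,s]$, and put
    $\xi=U(s-n)-y(s)\geq0$. For every integer $0\leq j\leq m/2$:
    $$H(s)\leq H(s-n)+\delta-\xi,\qquad H(s)\leq\delta+2^j\xi+(m-2j+1)/4 .$$
  \item[(b)] Let $y(s)\leq L$ and $U(s)=L'$ for some $s\geq 0$. Put
    $z(t)=(L-y(t))^+$ and $z'(t)=L'-y(t+n)$. If $(RS)$ holds at time $t+n$,
    then
    \begin{equation}\label{front}
      z'(t)\leq\max\{z'(t-2)-1/2,\ z'(t-2)/2+z(t)\},
    \end{equation}
    and $t+n$ is saturated whenever $z'(t)\geq1+2z(t)$.
  \end{itemize}
\end{lemm}

\begin{proof}
(a) We have $H(s)=\delta+y(s)-y(s-m)$ and $y(s-m)\geq y(s-n)$, whence the
first bound. By~(\ref{R1}), the function $Z=U(s-n)-y$ satisfies
$Z(t-2)\leq2Z(t)$ on $(s-m,s]$. So $y(s)-y(s-2j)\leq2^j\xi$, and
(\ref{speed}) gives the second bound.

(b) Since $U$ and $2y-U=v+\text{const}$ are nondecreasing,
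$L'-U(t)\leq2z(t)$ for all $t$. Insert this in~(\ref{R1}).
\end{proof}

%-------------------------------------
\section{Bounding the flow from above}
%-------------------------------------

Up to the correction $\delta$, the maximum of $H$ cannot increase. The next
lemma shows that it decreases at a rate at least proportional to
$$\ell(h)=2^{-m/2}\,\min\{1,h\}\,\max\{4^h,\ m^32^{-h}\}.$$
The two terms of the maximum are equal at $h=\log m$, where
$h/\ell(h)=\Gamma$.

\begin{lemm}\label{le-loss}
  Let $0\leq\delta\leq1$ and $0<h\leq m/4+2$. Suppose that $(RS)$ and
  $H\leq h$ hold from a time $T\geq n$ on. Then
  $$U(t)>U(T)+5h\quad\Longrightarrow\quad H(t)\leq h+5\delta-c\,\ell(h).$$
\end{lemm}

\begin{proof}
Let $s_0$ be the last rising time $\leq t$, and let $s_{i+1}$ be the last
rising time $\leq s_i-n$. Since $U(s_i-n)\geq y(s_i)\geq U(s_i)-h$, the times
$s_0,\dots,s_5$ exist and exceed $T$. Put $h_i=H(s_i)$ and
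$\veps=h+5\delta-h_0\geq5\delta$. As $H(t)\leq h_0$, it suffices to prove
$\veps\geq c\ell(h)$.

For $0\leq i\leq4$ let $\Lambda_i=U(s_i-n)=U(s_{i+1})$ and $Z_i=\Lambda_i-y$.
Then
\begin{equation}\label{chain}
  h_{i+1}+\delta-h_i=Z_i(s_i)+\big[y(s_i-m)-y(s_{i+1})\big],
\end{equation}
and both terms on the right are nonnegative. Summing over $i$ we get
\begin{equation}\label{small}
  0\leq Z_i(s_i)\leq\veps,\quad h_i\geq h-\veps,\quad
  h-2\veps\leq\Lambda_{i-1}-\Lambda_i\leq h,
\end{equation}
where we used $\Lambda_{i-1}-\Lambda_i=h_i-Z_i(s_i)$. Also
$Z_0(s_0-m)\geq h_0-\delta\geq h-\veps$.

If $h\geq\log m$, apply Lemma~\ref{le-tools}(a) at $s_0$ with
$j=\lceil m/2-2h+3\rceil^+$. It gives $h-\veps\leq2^j\veps+h-1$, hence
$\veps\geq c\,4^h2^{-m/2}$.

Now let $h<\log m$ and $\eta=\min\{1,h\}/100$. We may assume
$\veps\leq\eta2^{-m/3}$, as otherwise we are done. Let $e$ be the last time
with $Z_3(e)>\eta$. Since $Z_3(s_4)=h_4$, we have $s_4\leq e<s_3$. We show
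that $s_0$ comes early, and then that $Z_0$ decays slowly.
\begin{itemize}
  \item We claim that
  \begin{equation}\label{early}
    s_0\leq e+3n+m+2h+O(1).
  \end{equation}
  Inequality~(\ref{front}) applies to $z=Z_i^+$ and $z'=Z_{i-1}(\cdot+n)$.
  Suppose that $Z_i(e')\leq\eta'$, with $e'>e$ and $\eta\leq\eta'\leq3\eta$,
  and let $g=\lceil h\rceil$. Then $z(e'-2j)\leq\eta'+j^+/2$ for all integers
  $j$, and $z'\leq h+\eta'$ from time $e'-2g$ on, since $n\geq2g$. Downward
  induction with~(\ref{front}) gives
  $$z'(e'-2j)\leq3+(g+j)/2\qquad(g\geq j\geq-g).$$
  So $z'(e'+2g)\leq\min\{3,h+\eta'\}\leq300\eta$. From then on, by
  (\ref{front}), $(z'-2\eta')^+$ shrinks by a factor $5/6$ or better every
  two steps. Hence $Z_{i-1}\leq3\eta'$ at a time $e'+n+2h+O(1)$.

  Applying this twice, from $Z_3(e+1)\leq\eta$, we get a time
  $e_1=e+2n+4h+O(1)$ with $Z_1(e_1)\leq9\eta$. At
  $t'=\lceil e_1-2h+4\rceil$ we have $Z_1(t')^+\leq h/2-25\eta$: use
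  (\ref{speed}) if $h\geq2$, and $t'\geq e_1$ otherwise. Also
  $Z_0(t'+n-2)\leq h+9\eta$. By~(\ref{front}),
  $Z_0(t'+n)\leq h-20\eta<Z_0(s_0-m)$. Thus $s_0-m<t'+n$, which
  is~(\ref{early}).

  \item By~(\ref{R1}), $Z_i(k-2)\leq2Z_i(k)$ for $T\leq k\leq s_i$. In
  particular $Z_i(s_i-2)\leq 2\veps$, so $Z_i(k)>2\veps$ forces
  $k+2\leq s_i$. Consequently, for $k\geq T$ and $j\geq0$:
  \begin{equation}\label{halve}
    2^{-j}Z_i(k)>\veps\quad\Longrightarrow\quad Z_i(k+2j)\geq2^{-j}Z_i(k).
  \end{equation}
  Let $k\geq s_4$ and let $s$ be the last rising time $\leq k$. By $(RS)$,
  $$U(k)=\delta+2y(s)-y(s-m)\leq\delta+y(s-2)+H(s-n)\leq y(k-2)+h+\delta .$$
  With (\ref{R1}) and~(\ref{small}) this yields
  $$Z_{i-1}(k+n)\geq2Z_{i-1}(k+n)-Z_{i-1}(k+n-2)\geq Z_i(k-2)-3\veps .$$
  For $0\leq i\leq3$ and $0\leq j\leq j_0=\lfloor m/4\rfloor$, put
  $\zeta_i(j)=2^jZ_{3-i}(e+i(n+2)+2j)$. Then $\zeta_0(j)\geq\eta$
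  by~(\ref{halve}), and for $i,j\geq1$:
  $$\zeta_i(0)\geq\zeta_{i-1}(0)-3\veps,\qquad
    \zeta_i(j)\geq\zeta_i(j-1)+\tfrac12\zeta_{i-1}(j)-3\cdot2^{j-1}\veps .$$
  As $2^{j_0}\veps\leq\eta2^{-m/12}$, three summations give
  $\zeta_3(j_0)\geq c\eta m^3$.
\end{itemize}
By~(\ref{early}) there is $j=m/2+h+O(1)$, $j\geq j_0$, with
$e+3n+6+2j\geq s_0$. At that time $Z_0\leq\veps$. So (\ref{halve}) forces
$\veps\geq2^{-j}\zeta_3(j_0)\geq c\ell(h)$.
\end{proof}

\begin{theo}\label{th-up}
  Let $n\geq m\geq m_0$. For every placement:
  \begin{itemize}
    \item[(a)] If $d=r$, then $y(\infty)\leq C\Gamma$. Moreover, for
      $g\geq\log m$, we have $H(t)\leq g$ as soon as
      $U(t)\geq Cm(1+2^{m/2}4^{-g})$.
    \item[(b)] If $0<d<r$, then
      $\displaystyle\limsup_{t\to\infty}\frac{y(t)}{t}
       \leq C\,\frac{n-m+2}{n}\,\Gamma\,\lambda$.
  \end{itemize}
\end{theo}

\begin{proof}
(a) By~(\ref{basic}), $U(n)\leq U(0)+2y(n)\leq3m$. If no time $\geq n$ is
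rising, we are done. Otherwise let $t_*$ be the first one and
$T_0=t_*+2m$. Then $U(T_0)=O(m)$, and both $(RS)$ and $H\leq h_0:=m/4+1$ hold
from $T_0$ on. Decrease the constant of Lemma~\ref{le-loss} so that
$c\ell(h)\leq\min\{1,h\}/2$ on $(0,h_0]$. Put $h_{j+1}=h_j-c\ell(h_j)$, and
let $T_{j+1}$ be the first time, if any, at which $U>U(T_j)+5h_j$. By
induction, $H\leq h_j$ from $T_j$ on. By~(\ref{basic}),
$$U(T_{j+1})\leq U(T_{j+1}-n)+h_j\leq U(T_j)+6h_j .$$
For each integer $i\geq1$, the number of $h_j$ in $(i,i+1]$ is
$O(1/\ell(i))$. The $h_j\leq1$ decrease geometrically, and their sum is
$O(2^{m/2}m^{-3})$. Hence
$$\sum_jh_j\leq C2^{m/2}\Big(m^{-3}+\sum_{1\leq i\leq\log m}\frac{i2^i}{m^3}
   +\sum_{i>\log m}\frac{i}{4^i}\Big)=O(\Gamma).$$
The sum restricted to $h_j>g$ is $O(m2^{m/2}4^{-g})$. Since $y\leq U$, both
assertions follow.

(b) Let $\chi=\limsup y(t)/t$ and $\bar h=\limsup H(t)$. By~(\ref{basic}),
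$\chi\leq\bar h/n$. We may assume $\chi>0$, so that $U\to\infty$. If
$\delta\leq1$, we apply Lemma~\ref{le-loss} with $h$ tending to $\bar h$ and
get $c\ell(\bar h)\leq5\delta$. As $h\leq C\Gamma\ell(h)$ for all $h>0$, this
gives $\bar h\leq C\Gamma\delta$. If $\delta>1$, the same bound follows from
$H\leq\delta+m$. So $\chi\leq C\Gamma\delta/n$, which is the assertion when
the third term of~(\ref{lam}) is the smallest.

Otherwise $\chi\leq\lambda$. Indeed $\chi\leq1/4$ by~(\ref{speed}), and
$2y(t)\leq M+y(t-n)+y(t-m)$ for $t\geq n$ by (\ref{pq}) and~(\ref{yy}), so
that $y(t)-tM/(n+m)$ is bounded above. This suffices, since
$\Gamma(n-m+2)/n\geq2\Gamma/m\geq1$.
\end{proof}

\begin{rema}\label{rem-one}
With $n+1$ vehicles instead of $n$, we have $y(\infty)=O(m^2)$. Indeed
$\delta=-1$, so (\ref{chain}) gives $h_{i+1}\geq h_i+1$. A chain
$s_0,s_1,\dots$ then has $O(m)$ terms after $T_0$, and each of them accounts
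for an increase of $U$ by at most $m$.
\end{rema}

%-------------------------------------
\section{Constructing long-lived trajectories}
%-------------------------------------

We now follow a group of vehicles which crosses the junction at full speed
about once every $n$ steps and is almost exactly reproduced each time. Put
$\theta=1/2+1/m$. A real number $\tau$ is a \emph{tail time} for a level $L$
if
$$L-y(t)\leq\theta^{(t-\tau)/2}\qquad\text{for all integers }t\geq\tau .$$
Any larger number is then a tail time too.

\begin{lemm}\label{le-tail}
  In the setting of Lemma~\ref{le-tools}(b), let $\tau$ be a tail time for
  $L$. Let $t_1\geq\tau+2\log m+4$ and $b\geq1$ be integers such that
  $z'(t_1)\leq b$, and let $(RS)$ hold from time $t_1+n$ on. Then $t_1+n+4b$
  is a tail time for $L'$.
\end{lemm}

\begin{proof}
Since $\theta^{\log m+2}\leq1/m$, we have
$z(t)\leq\theta^{(t-t_1)/2}/m\leq1/8$ for $t\geq t_1$. By~(\ref{front}),
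every two steps the bound on $z'$ moves one place along the list
$b,b-\frac12,\dots,1,\frac58,\frac7{16}$. So $z'\leq1/2$ from $t_2=t_1+4b$
on, and $z'(t)\leq\theta^{(t-t_2)/2}$ holds at $t_2$ and $t_2+1$. If it holds
at $t-2$, with right side $G\leq1$, then (\ref{front}) gives
$z'(t)\leq G/2+G/m=\theta G$.
\end{proof}

Let $\omega\geq10$, and let $(RS)$ hold at all times after $T$. We call
$(T,B,L)$ an \emph{$\omega$-platoon} of \emph{size} $h=L-B$ if
$0<h\leq m/4+1$ and:
\begin{itemize}
  \item[(P1)] $y(T)\leq B<y(T+1)$ and $U(T)=L$;
  \item[(P2)] every time $t$ with $B+10\omega\leq y(t)\leq L-\omega$ is saturated;
  \item[(P3)] $T+4h+40\omega$ is a tail time for $L$;
  \item[(P4)] $U(t)\leq\max\{L,\ y(t)+h/2+3\omega,\ 2y(t)-B+2\omega\}$ for all $t$.
\end{itemize}
Note that $h\leq H(T)$ by (P1).

\begin{lemm}\label{le-plat}
  There is an absolute constant $K$ with the following property. Let
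  $0\leq\delta\leq1/10$, and let $(T,B,L)$ be an $\omega$-platoon whose size
  satisfies
  $$\log m+K\omega\leq h\leq n/4-K\omega .$$
  Then there is an $\omega'$-platoon $(T',L,L')$, with
  $\omega'=\max\{10,\omega-1/30\}$, whose start $T'$ and size $h'$ satisfy
  $$T'=T+n+2h+O(\omega),\quad h'=h+O(\omega),\quad
    h'\geq h+\delta-6\cdot2^{2h+20\omega-m/2}.$$
\end{lemm}

\begin{proof}
The constants in $O(\omega)$ do not depend on $K$, so these terms are small
compared with $h$. Let $\tau=T+4h+40\omega$, let $z=(L-y)^+$, and let
$\sigma$ be the first time with $y(\sigma)\geq B+h/2$. By (\ref{speed}), (P1)
and (P3),
\begin{equation}\label{mid}
  \sigma=T+2h+O(\omega),\quad\tau=\sigma+2h+O(\omega),\quad
  z(t)\leq1+(\tau-t+2)^+/4 .
\end{equation}
Both $y(\sigma)$ and $y(\sigma+1)$ lie in $B+h/2+[0,1/2)$. By (\ref{speed})
and (P2), all times within $h$ of $\sigma$ are saturated. Hence
\begin{equation}\label{line}
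  -\tfrac14\leq y(t)-B-h/2-(t-\sigma)/4\leq\tfrac12\qquad(|t-\sigma|\leq h).
\end{equation}
Let $T'$ be the last time with $y(T')\leq L$, and let $L'=U(T')$. The first
step below shows that $T'$ is finite, so (P1) holds for the new triple.
\begin{itemize}
  \item \emph{The start.} For $t\leq\sigma-12\omega-2$, (\ref{line}) and (P4)
  give $U(t)\leq L$, hence $y(t+n)\leq L$. Therefore
  \begin{equation}\label{start}
    T'\geq\sigma+n-13\omega,\qquad
    y(t+n)\leq L+(t-\sigma+13\omega)/4\quad(t\geq\sigma).
  \end{equation}
  By~(\ref{R2}),
  \begin{equation}\label{Ulow}
    U(t)\geq\delta+2y(t)-B\qquad(T<t\leq T+m).
  \end{equation}
  As $\sigma+h\leq T+m$, we get $U(t)\geq L+(t-\sigma-1)/2$ on
  $[\sigma,\sigma+h]$. Let $t_0=\lceil\sigma+14\omega\rceil$. Comparing
  with~(\ref{start}), we see that $U(t)\geq y(t+n-2)+1$ for
  $t_0\leq t\leq\sigma+h$, so these times $t+n$ are saturated. Moreover
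  $y(t_0+n)\geq L-1$, because $t_0+n\geq\tau$. Hence $T'\leq t_0+n+6$. This
  gives the formula for $T'$, and in particular $T'\geq T+m$.

  \item \emph{The size.} By (\ref{Ulow}) at $T+m$ and (P4) at $T'$,
  \begin{equation}\label{size}
    h+\delta-2z(T+m)\leq h'\leq h+2\omega .
  \end{equation}
  Since $4h\leq m+4$, (\ref{mid}) gives $z(T+m)=O(\omega)$. We also have
  \begin{equation}\label{leak}
    z(T+m)\leq3\cdot2^{(\tau-T-m)/2}=3\cdot2^{2h+20\omega-m/2}.
  \end{equation}
  This follows from (P3) and $(2\theta)^{m/2}\leq3$ if $T+m\geq\tau$, and
  from~(\ref{mid}) otherwise. Finally, (\ref{R2}) at the last rising time
  $\leq T'$ gives $h'\leq\delta+(m+1)/4\leq m/4+1$.

  \item \emph{Property (P2).} Let $z'(t)=L'-y(t+n)$. For
  $\sigma+h\leq t\leq\tau$, (\ref{mid}) and~(\ref{start}) give
  $$z'(t)-2z(t)\geq h-\frac{t-\sigma}4-\frac{\tau-t}2-O(\omega)
     =\frac{t-\sigma}4-O(\omega)\geq1 .$$
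  For $t\geq\tau$ we have $z(t)\leq1$. By Lemma~\ref{le-tools}(b) and the
  first step, $t+n$ is saturated whenever $t\geq t_0$ and $z'(t)\geq3$. As
  $y(t_0+n)<L+7\omega$, the new triple satisfies (P2).

  \item \emph{Property (P3).} We have $z'(t_0)\leq h'+1$. By the saturation
  just proved, $z'(t_1)\leq3$ at $t_1=t_0+2\lceil2h'\rceil$. Since
  $t_1-\tau=2h+O(\omega)\geq2\log m+4$, Lemma~\ref{le-tail} shows that
  $t_1+n+12$ is a tail time for $L'$. By~(\ref{start}) it is at most
  $T'+4h'+27\omega+15\leq T'+4h'+40\omega'$.

  \item \emph{Property (P4).} We have $U\leq L'$ up to time $T'$, and the
  right side of (P4) is nondecreasing in time. So by~(\ref{R2}) it suffices
  to bound
  $$W=\delta+2y(t+n)-y(t+n-m)\qquad\text{for }t+n>T'.$$
  If $t<\sigma$, then $y(t+n)\leq L+O(\omega)$ and
  $y(t+n-m)\geq y(t)\geq B+h/2-O(\omega)$, by (\ref{line})
  and~(\ref{start}). Thus $W\leq L+h/2+O(\omega)\leq L'$.

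  If $y(t+n-m)>L-\omega$, then $W\leq2y(t+n)-L+2\omega'$.

  In the remaining case $t\geq\sigma$, and all times from $\sigma$ to
  $t+n-m$ are saturated. At the times $\sigma-2,\dots,\sigma+1$ the middle
  term of (P4) is the largest. So for $s\in\{\sigma,\sigma+1\}$,
  (\ref{basic}) and~(\ref{R1}) give
  $$y(s+n)\leq\tfrac12\big(U(s-2)+U(s)\big)\leq y(s)+h/2+3\omega-\tfrac14 .$$
  Take $s\equiv t$ modulo $2$. By saturation and~(\ref{speed}), the
  inequality between the extreme members persists from $s$ to $t$. Also
  $y(t+n-m)\geq y(t)+\nu$, where $\nu=\frac12\lfloor(n-m)/2\rfloor$. Using
  (\ref{size}), $\delta\leq1/10$ and $3\omega\leq3\omega'+1/10$, we obtain
  $$W\leq y(t+n)+h'/2+3\omega'+\big[z(T+m)-\tfrac1{10}-\nu\big].$$
  Since $n-4h\geq K\omega$, either $n-m\geq K\omega/2$ or
  $m-4h\geq K\omega/2$. For large $K$ the bracket is nonpositive: in the
  first case because $z(T+m)=O(\omega)$, and in the second
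  by~(\ref{leak}).\qedhere
\end{itemize}
\end{proof}

From now on $h_*=\log m+10K$.

\begin{coro}\label{co-life}
  Let $d=r$. If there is a $10$-platoon of size at least $h_*+1$, and
  $H\leq n/4-10K$ from its start on, then $y(\infty)\geq c\Gamma$.
\end{coro}

\begin{proof}
Lemma~\ref{le-plat} can be iterated as long as the size is at least $h_*$.
Each step loses $O(1)$ in size. So a step which ends below $h_*+1$ starts
below $\log m+O(1)$, and therefore loses only $O(m^22^{-m/2})$. Hence at
least $c2^{m/2}m^{-2}$ steps are made, and each of them raises the level
reached by $y$ by at least $\log m$.
\end{proof}

\begin{theo}\label{th-low}
  Let $n\geq m\geq m_0$.
  \begin{itemize}
    \item[(a)] Some placement $a\in\{0,1\}^{n+m}$ with $d=r$ has
      $y(\infty)\geq c\Gamma$.
    \item[(b)] Some real placement with $0<d<r$ has
      $\displaystyle\liminf_{t\to\infty}\frac{y(t)}{t}
       \geq c\,\frac{n-m+2}{n}\,\Gamma\,\lambda$.
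  \end{itemize}
\end{theo}

\begin{proof}
Let $h=\lceil h_*\rceil+1$. Take $\delta=0$ for (a), and
$\delta=6\cdot2^{2h+200-m/2}=O(m^22^{-m/2})$ for (b). Put $a_i=1$ for
$h<i\leq n$ and for $n+m-h<i<n+m$, put $a_{n+m-h}=1-\delta$, and put $a_i=0$
elsewhere. Then $M=n-\delta$, $U(0)=h$ and $y(1)=0$.
\begin{itemize}
  \item We check that $(RS)$ holds for all $t\geq2$. For $0\leq t\leq n$ we
  have $y(t)\leq\min\{t/4,h\}$ and $H(t)\leq h+y(t)\leq2h$. By
  Lemma~\ref{le-two}(b), all times are light, and $q(t)=y(t-1)$ for
  $t\geq m-1$. This equality also holds for smaller $t$, since then
  $S_2(t)\geq\min\{t,m-1-h\}$. For $1\leq t<n$ we have
  $D_1(t)\geq\min\{t,n-1-h\}>2y(t)$, so $2y(t)=J(t)$ for all $t\geq1$.
  Finally $S_1(t)=\min\{t,h\}$ for $t<n$, and $D_2(t)=\min\{t,h-\delta\}$ for
  $t<m$. In (\ref{pq}) and~(\ref{uu}) the argument $t$ of these two minima
  can be dropped, because $1+y(t-1)\leq t$ and $2y(t)\leq t$. This gives
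  $(RS)$.

  \item By~(\ref{R1}), $y(t)=\frac12\lfloor t/2\rfloor$ up to $t=4h-1$, where
  $y=h-\frac12$. Afterwards $(h-y)^+$ is at least halved every two steps. By
  (\ref{R2}), $U\leq\max\{h,\delta+2y\}$. So $(1,0,h)$ is a $10$-platoon.

  \item We have $H\leq2h$ at all times. Indeed, at a rising time $s>n$, apply
  Lemma~\ref{le-tools}(a). If $\xi\geq\delta$, then $H(s)\leq H(s-n)$. If
  $\xi<\delta$, the choice $j=\lfloor m/2-2h-203\rfloor$ gives
  $H(s)\leq h+O(1)\leq2h$.
\end{itemize}
As $2h\leq n/4-10K$, Corollary~\ref{co-life} gives (a). For (b), iterate
Lemma~\ref{le-plat}. By the choice of $\delta$, a size in $[h_*,h]$ does not
decrease, while a size in $(h,2h]$ decreases by less than $1$. So the sizes
stay in $[h_*,2h]$ forever, and consecutive platoons start at most $2n$ steps
apart. Thus $\liminf y(t)/t\geq(\log m)/(2n)$, whereas
$\lambda\leq\delta/(n-m+2)$.
\end{proof}

%-------------------------------------
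\section{Solving the case of evenly spread vehicles}
%-------------------------------------

Consider a sequence of systems with $m\to\infty$. We say that their
placements are \emph{evenly spread} if any $j$ consecutive cells of either
road contain $dj+o(m)$ vehicles, uniformly in $j$ and in the position of
these cells.

\begin{theo}\label{th-typ}
  Let $m/n\to\mu\in(0,1)$ and $d=r$, and let the placements be evenly spread.
  \begin{itemize}
    \item[(a)] For large $m$, $c\Gamma\leq y(\infty)\leq C\Gamma$.
    \item[(b)] Let $k=k(m)$ satisfy $k/m\to\infty$ and
      $(2\log k)/m\to\beta\in[0,1]$. Then
      $$\frac{y(k)}{k}\longrightarrow\frac{\mu\gamma}{1+2\mu\gamma},
        \qquad\text{where}\quad
        \gamma=\min\Big\{\frac{\mu}{1+\mu},\ \frac{1-\beta}4\Big\}.$$
  \end{itemize}
\end{theo}

\begin{rema}
Place $n$ vehicles uniformly at random in the $n+m-1$ cells, the junction
counting as one cell, with either direction for its vehicle. By Hoeffding's
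inequality for sampling without replacement~\cite{Hoe63}, the content of $j$
given cells differs from $dj$ by more than $m^{2/3}$ with probability at most
$2\exp(-2m^{4/3}/j)$. By a union bound, the theorem applies to all but a
vanishing fraction of the $0$--$1$ placements. The case $\beta=0$ says that a
simulation of polynomial length sees a flow bounded away from $0$, although
the asymptotic flow is $\lambda=0$.
\end{rema}

In the rest of this section the constants in $O$ may depend on $\mu$. Let
$\kappa=\min\{\mu/(1+\mu),1/4\}$ and $N=1/\mu$.

\begin{lemm}\label{le-entry}
  Under the assumptions of Theorem~\ref{th-typ}, for large $m$ there is an
  $\omega$-platoon with $\omega=o(m)$, start $T=O(m)$ and size
  $\kappa m+o(m)$. From time $T$ on, $H\leq\min\{\kappa m+o(m),\ m/4+1\}$.
\end{lemm}

\begin{proof} We compute the limit on the time scale $m$, and then return to
the exact system.
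\begin{itemize}
  \item \emph{The limit equations.} Let $E=\min\{S_1,S_2,(D_1+D_2)/2\}$. By
  Lemma~\ref{le-four}, $y\leq E+1$ at all times, and
  $y(t)\geq\min\{E(t),E(t-1)\}-1$ if $t\geq2$ is not saturated. Going back two
  steps at a time to the last unsaturated time, and using~(\ref{speed}), we
  get the first of the following formulas. The second is~(\ref{uu}).
  $$y(t)=\min_{0\leq s\leq t}\Big\{E(s)+\frac{t-s}4\Big\}+O(1),\qquad
    u(t)=\max_{0\leq s\leq t}\{2y(s)-D_2(s)\}.$$
  Divide times and counters by $m$, and write $d$ for the limit density
  $1/(1+\mu)>1/2$. By~(\ref{speed}), every subsequence has a locally uniform
  limit point, which we denote with hats. It satisfies the two formulas
  without error term, with
  \begin{align*}
    \hat S_1(t)&=(1-d)\min\{t,N\}+\hat u(t-N),&
    \hat D_1(t)&=d\min\{t,N\}+\hat y(t-N),\\
    \hat S_2(t)&=(1-d)\min\{t,1\}+\hat v(t-1),&
    \hat D_2(t)&=d\min\{t,1\}+\hat y(t-1),
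  \end{align*}
  $\hat v=2\hat y-\hat u$ and $\hat U=d+\hat u$. All delays are at least $1$.
  So the solution is unique, and the whole sequence converges.

  \item \emph{Their solution.} We first solve with $\hat S_1$ in place of
  $\hat E$. Initially $\hat y(t)=\min\{\kappa t,d\}$, and $\hat U$ rises
  linearly from $d$ to $d+\kappa$ on $[d/\kappa-1,d/\kappa]$. Afterwards
  $\hat U$ is the running maximum of $F(t)=2\hat y(t)-\hat y(t-1)$. Put
  $\hat L_j=d+j\kappa$. By induction, $\hat y$ rises linearly from
  $\hat L_{j-1}$ to $\hat L_j$ on an interval $[\alpha_j,\alpha_j+w_j]$, after
  a pause of length $g_j$ during which $F$ does not increase. Here $w_1=1$ and
  $g_1=N-1$, and the induction step is as follows.
  \begin{itemize}
    \item If $\kappa=1/4$, then
    $F(\alpha_j+x)=\hat L_{j-1}+x/2+(1-g_j-x)^+/4$ for $0\leq x\leq1$. This
    reaches $\hat L_j$ at $x=\min\{g_j,1/2\}$, and then grows with slope at
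    least $1/4$ up to $\hat L_{j+1}$. So $w_{j+1}=1$ and
    $g_{j+1}=N-1+\min\{g_j,1/2\}$.
    \item If $\kappa<1/4$, then $N>3$ and $g_j>1$. So $\hat U$ rises linearly
    from $\hat L_j$ to $\hat L_{j+1}$ on the second half of the interval. Thus
    $w_{j+1}=\max\{4\kappa,w_j/2\}$ and $g_{j+1}=N-w_j/2$.
  \end{itemize}
  This solution satisfies $\hat y(t)-\hat y(t-1)\leq\kappa\min\{t,1\}$. Hence
  $\hat u\leq\hat y\leq\hat v$, and so $\hat S_2\geq\hat y$. Also
  $\hat D_1,\hat D_2\geq\hat y$, as $d\geq1/4$. Since $\hat y$ has slope at
  most $1/4$, it solves the equations with $\hat E$ as well.

  Because $N>1$, in both cases we have, for all large $j$,
  $$w_j=4\kappa,\qquad g_j=N-2\kappa,\qquad\alpha_{j+1}=\alpha_j+N+2\kappa .$$
  In this periodic regime, direct substitution gives:
  \begin{itemize}
    \item[(i)] $F<\hat L_j=\hat U$ on $(\alpha_{j-1}+1,\ \alpha_j+2\kappa)$;
    \item[(ii)] $\hat y(t-1)\geq\hat L_{j-1}$ for $t\geq\alpha_j+2\kappa$;
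    \item[(iii)] $\hat U(t-N)>\hat y(t)$ on $(\alpha_j,\ \alpha_j+4\kappa)$;
    \item[(iv)] $\hat U-\hat y\leq\kappa$.
  \end{itemize}

  \item \emph{The exact system.} As $\hat u$ is unbounded, Lemma~\ref{le-two}
  gives $(RS)$ and $H\leq m/4+1$ from a time $O(m)$ on. For each fixed large
  $j$, put $L_j=U(\lfloor m\alpha_j\rfloor)$, and let $T_j$ be the last time
  with $y\leq L_{j-1}$. By (i) and~(\ref{R2}), $U$ is exactly $L_j$ from time
  $m(\alpha_{j-1}+1)+o(m)$ to time $m(\alpha_j+2\kappa)-o(m)$. This fact for
  $j-1$, with~(\ref{basic}), gives $T_j\geq m\alpha_j-o(m)$. The convergence
  of $y$ then gives $T_j=m\alpha_j+o(m)$, and so $U(T_j)=L_j$.

  Thus $(T_j,L_{j-1},L_j)$ satisfies (P1), and its size is $\kappa m+o(m)$.
  For a suitable $\omega=o(m)$, (P2) follows from (iii) and~(\ref{R1}), and
  (P4) follows from (ii) and~(\ref{R2}).

  It remains to obtain (P3). After time $T_j+n$, every two steps
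  $(L_j-y)^+$ either drops by $1/2$ or is at least halved. So one of these
  levels $L_j$ has a tail time $\tau_j=O(m)$. Let $e_j=m(\alpha_j+4\kappa)$,
  so that $L_j-y\leq o(m)$ from time $e_j$ on. Lemma~\ref{le-tail}, with
  $b=o(m)$, gives for $L_{j+1}$ a tail time
  $$\tau_{j+1}\leq\max\{\tau_j+n,\ e_{j+1}\}+o(m).$$
  But $e_{j+1}=e_j+n+2\kappa m+o(m)$. After a bounded number of steps we
  therefore have $\tau_j\leq e_j+o(m)$, which is (P3) for some $\omega=o(m)$.

  Finally, (iv) gives $H\leq\kappa m+o(m)$ at the $n$ times preceding $T_j$,
  and this bound persists by Lemma~\ref{le-tools}(a).\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-typ}]
Iterate Lemma~\ref{le-plat} from the platoon of Lemma~\ref{le-entry}, and
call the sizes $h_0,h_1,\dots$ The condition $h_j\leq n/4-K\omega$ always
holds, because $\mu<1$. Platoon $j$ lasts $n+2h_j+o(m)$ steps.
\begin{itemize}
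  \item Let $\beta<1$ and fix $0<\eta<\gamma/3$. Every step loses $o(m)$ in
  size. If $h_j\leq((1-\beta)/4-\eta)m$, the loss is at most
  $2^{-\beta m/2-2\eta m+o(m)}\leq1/k$. So the iteration continues for at
  least $k$ steps, with $h_j\geq(\gamma-2\eta)m$.

  By Lemma~\ref{le-entry}, and Theorem~\ref{th-up}(a) with
  $g=((1-\beta)/4+\eta)m$, we have $h_j\leq(\gamma+\eta)m$ once $U$ has passed
  $Cm(1+2^{\beta m/2-2\eta m})=o(k)$. Each platoon raises $U$ by at least
  $\gamma m/3$ and lasts $O(m)$ steps, so this happens after a time $o(k)$.
  Letting $\eta\to0$, we get $y(k)/k\to\gamma/(N+2\gamma)$, which is (b).

  \item Let $\beta=1$ and fix $\eta>0$. By Theorem~\ref{th-up}(a),
  $H\leq\eta m$ once $y$ has passed a level $o(k)$. By~(\ref{basic}),
  $y(k)/k\leq\eta\mu+o(1)$. This completes (b).

  \item Take $\beta=0$ and $k=m^2$ in the first step. The sizes stay above
  $\kappa m/3$ for $m^2$ iterations, while $\omega$ reaches $10$ after $o(m)$
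  iterations. Corollary~\ref{co-life} and Theorem~\ref{th-up}(a) now
  give (a).\qedhere
\end{itemize}
\end{proof}

%------------------------
\section{Conclusion}
%------------------------

For $n\geq m$ and large $m$, the eigenvalue of~\cite{Far09} is the
asymptotic flow at the jam density, but the best uniform bound on the
deviation from it has order $2^{m/2}m^{-2}\log m$. When $m/n$ tends to a
limit in $(0,1)$, almost every placement of $n$ vehicles attains this order,
although one more vehicle reduces the total number of crossings to $O(m^2)$.
Below the jam density, the same quantity multiplied by $(n-m+2)/n$ is the
worst factor by which the flow exceeds the unique positive eigenvalue; our
example for this has a density exponentially close to $r$. These results
concern the real-valued dynamics $(DS)$. We make no claim for the rounded
variant of~\cite{FGQ11}, and the constants have not been optimized.

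\end{document}
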